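# Achieving Social Optimum in Non-convex Games without Exchanging Costs: Annealing by Aging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can private randomness lead agents to the global minimum of the sum of their costs when no cost or gradient is ever transmitted? We show that it can, if annealing acts on the timing of the moves instead of their size. Each agent revises its decision with probability about $c/(a\log\log a)$, where $c$ is its observed cost and $a$ counts its own steps since it last moved or noticed a change. The new decision may come from any rule that keeps exploring, including a selfish noisy gradient step. For continuous costs on compact sets, observed with bounded noise on a common scale, play converges in probability to the set of global social optima. This holds in every such game if revising agents send empty messages over a random network that is connected in expectation. In interdependent games it holds with no messages. The rule is time-invariant, does not use the number of agents, and tolerates bounded asynchrony. On convex decision sets, the probability of a small excess cost has exactly the Gibbs exponent at inverse temperature $\log k/\log\log k$. For exactly observed analytic costs, we also characterize the influence graphs on which communication-free optimization is always possible, and the same rule works on all of them.

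**Index Terms:** cooperative aggregative game, social optimum, non-convex, annealing, payoff-based learning, aging.

## I. Introduction

In a cooperative aggregative game, each cost depends on the agent's own decision and on the average decision, and the goal is to minimize the sum of the costs. The difficulty is that no agent knows how much its decision costs the others. The usual remedy is to exchange gradients or cost values. This gives the optimum, or an approximation of it, under strong convexity [2], [3], and stationary points without convexity [4].

Wang, Geng, Chen and Zhao [1] aimed at something stronger. Their agents track only the average decision, descend their own costs, and add annealing noise in the manner of [5], [6]. The noise is meant to act as a "cooperative factor" that carries play to the global social optimum. Additive noise does not achieve this: on the two-agent example of [1], the average decision converges to its Nash value (Example 1 below). Their question remains. Can a simple private randomization turn selfish updates into global cooperation when the decisions are continuous?

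The closest positive results concern finite games. Marden, Young and Pao [7] gave a payoff-based rule whose stochastically stable states maximize welfare in interdependent games. It needs a bound on the number of agents and is exact only as a noise parameter tends to zero. Menon and Baras obtained convergence in probability for synchronous agents with a decreasing noise schedule [8], and relaxed interdependence by using one-bit messages [9]. Disturbances are studied in [10]. Recent schemes with light communication [11], [12] also work with finitely many actions, and [11] attains logarithmic regret. The continuous-action method of [13] concerns equilibria of potential games. We know of no earlier communication-free rule that reaches the exact global social optimum of general interdependent games with continuous decisions.

This paper makes three contributions.

**(a)** We give a time-invariant rule that decides only *when* an agent moves. *Where* it moves is arbitrary, apart from a fixed probability of exploration. For continuous costs on compact sets and bounded noisy observations, the last iterate converges in probability to the set of social optima, and the time-averaged social cost converges almost surely to its minimum. It suffices that agents notice moves through empty messages or, in interdependent games, through their own costs. They need neither a common clock nor the number of agents.

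**(b)** On convex decision sets we find the exact error exponent for excess costs up to a fixed level. It is that of the Gibbs measure of the social cost, although no agent knows this cost or runs a cooling schedule. For Lipschitz costs the expected gap is $O((\log\log k)^2/\log k)$, with a constant that depends on the game.

**(c)** For exactly observed analytic costs, some communication-free algorithm solves all games with a given influence graph if and only if every edge lies on a directed cycle. Our rule, with a random start and revisions that have densities, then solves them.

Two ideas come from [7]: independent individual probabilities multiply into a function of the total cost, and a disturbance can spread through payoffs alone. Inertia that grows with the length of a stay goes back to [14], and the dominance of heavy-tailed holding times is the aging mechanism of trap models [15]. The new step is to let each cost set the *tail exponent* of a waiting time, which makes the system cool itself.

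Section II formulates the problem and Section III gives the algorithm. Section IV contains the main results, Section V applies them to the examples of [1], and Section VI concludes.

## II. Preliminaries

### A. Preliminaries

The agents are $\mathcal N=\{1,\dots,n\}$. Time runs in rounds $k=0,1,\dots$, whose index the agents do not see. The $\sigma$-algebra $\mathcal F^k$ contains everything that happened before round $k$, including the decisions $x^k$ in force in that round. We use the partial asynchrony model of [16].

**Assumption 1.** Each agent is awake in a fixed set of rounds. There is an integer $B$, unknown to the agents, such that each agent wakes at least once in any $B$ consecutive rounds.

Define
$$
h(a)=\frac1{(a+16)\log\log(a+16)},\qquad H(l)=\sum_{a=0}^{l-1}h(a).
$$
The function $h$ decreases and $h(a)\le1/(a+16)$. Hence, for integers $l,T\ge0$,
$$
H(l)\le\log(1+l),\qquad \sum_{a\ge0}h(a)^2\le1,\qquad H(T+l)-H(T+\lfloor l/B\rfloor)\le B. \tag{1}
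$$
Comparison with an integral gives
$$
H(k)\sim\frac{\log k}{\log\log k},\qquad H(k)-H(\lceil k/\log^2k\rceil)=O(1). \tag{2}
$$

### B. Problem Formulation

Agent $i$ chooses $x_i$ in a compact metric space $X_i$, which carries a probability measure $\mu_i$ of full support. Put $X=\prod_iX_i$, $\mu=\bigotimes_i\mu_i$ and $\mu_S=\bigotimes_{i\in S}\mu_i$. In the *Euclidean case*, each $X_i$ is a compact convex set with nonempty interior and $\mu_i$ is uniform.

Agent $i$ has cost $g_i(x)$. Aggregative games are the special case $g_i(x_i,\bar x)$, where $\bar x=\frac1n\sum_jx_j$. The social cost and the social optima are
$$
G=\sum_{i=1}^ng_i,\qquad G^*=\min_XG,\qquad X^*=\{x:G(x)=G^*\}.
$$

**Assumption 2.** Each $g_i$ is continuous. In round $k$ a vector $c^k\in[\theta,1]^n$ is generated, where $0<\theta<1$. Given $\mathcal F^k$, its law depends only on $x^k$, and $\mathbb E[c_i^k\mid\mathcal F^k]=g_i(x^k)$. Agent $i$ sees $c_i^k$ when it is awake.

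A common increasing affine map sends any known bounded range into $[\theta,1]$ without changing $X^*$. The noise may be correlated across agents.

**Definition 1** ([7]). Functions $z_1,\dots,z_n$ on $X$ are *interdependent* if, for every $x\in X$ and every nonempty $S\subsetneq\mathcal N$, there are $i\notin S$ and $y_S$ with $z_i(y_S,x_{-S})\ne z_i(x)$. A game is interdependent if its costs are.

**Example 1.** The example in [1] has $n=2$ and $g_i(x_i,\bar x)=(x_i-i-1)^2+2\bar x^2$. The recursion of [1] becomes
$$
x_i^{k+1}=x_i^k-\alpha^k\big[2(x_i^k-i-1)+2s_i^k+\varsigma_i^k\big]+\gamma^k\iota_i^k .
$$
Here $\alpha^k\asymp1/k$, $(\gamma^k)^2=o(\alpha^k)$, and the noises are martingale differences of bounded variance. The trackers $s_i^k$, initialized at the decisions, have average $\bar x^k$. So $e^k=\bar x^k-5/4$ satisfies
$$
\mathbb E(e^{k+1})^2\le(1-4\alpha^k)^2\,\mathbb E(e^k)^2+o(\alpha^k).
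$$
Thus $\bar x^k\to5/4$ in mean square. This is the average at the Nash equilibrium $(3/4,7/4)$. The social optimum $(1/3,4/3)$ has average $5/6$.

## III. Algorithm Design

> **Algorithm 1: Annealing by aging (agent $i$)**
>
> **Initialize:** any decision $x_i$, any integer age $a_i\ge0$, and any alarm memory.
>
> At each wake-up:
> 1. Observe the cost $c_i$.
> 2. With probability $c_i\,h(a_i)$, revise $x_i$.
> 3. If the agent revised or its alarm sounds, set $a_i\leftarrow0$. Otherwise set $a_i\leftarrow a_i+1$.

It remains to specify revisions and alarms.

**Assumption 3.** For some $\rho>0$, each revision is *fresh* with probability $\rho$, meaning that it is an independent sample from $\mu_i$. Otherwise the new decision is chosen by an arbitrary non-anticipating rule. The coins used here and in step 2 are independent.

Every revision law that dominates $\rho\mu_i$ can be realized in this way. In the Euclidean case this includes the selfish step of [1] with constant $\alpha\ge0$ and $\gamma>0$:
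$$
x_i^{k+1}=\Pi_{X_i}\!\big[x_i^k-\alpha\big(\nabla_{x_i}g_i(x_i^k,s_i^k)+\varsigma_i^k\big)\big]+\gamma\iota_i^k . \tag{3}
$$
Here $\Pi_{X_i}$ is the projection, $s_i^k$ is any estimate of $\bar x^k$, and the standard Gaussian $\iota_i^k$ is redrawn until $x_i^{k+1}\in X_i$. One can take $\rho=\min_i\exp(-\operatorname{diam}(X_i)^2/2\gamma^2)$. An agent without gradients may simply sample from $\mu_i$.

**Assumption 4.** All agents use the same one of the following alarms.

**(a) Empty messages.** The undirected graphs $\mathcal G^k$ are i.i.d., independent of the other sources of randomness, and connected in expectation, as in [1]. A revising agent pings its neighbours in $\mathcal G^k$. A ping is an alarm, and it resets the receiver's age even if the receiver is asleep.

**(b) Own noisy costs only.** The game is interdependent. Each agent groups its observations since its last reset into consecutive blocks of sizes $b_m=\lceil\log^2(m+1)\rceil$, $m\ge1$. Let $\bar c_m$ be the average of block $m$, and let $\delta_m=(3\log(m+1)/b_m)^{1/2}$. The alarm sounds at the end of block $m\ge2$ if $|\bar c_m-\bar c_{m-1}|>\delta_m+\delta_{m-1}$.

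**(c) An exact signal.** Agent $i$ sees $z_i(x^k)$, where the $z_i$ are continuous, vector-valued and interdependent. The alarm sounds if the signal differs from its value at the previous wake-up. Examples are $z_i=\bar x$ in a Euclidean aggregative game, and $z_i=g_i$ in an interdependent game.

**Remark 1.** Suppose that all ages are zero at a profile $x$ and no alarm sounds. Agent $i$ then stays put for $l$ rounds with probability about $e^{-g_i(x)H(l)}$, so the profile survives with probability about $e^{-G(x)H(l)}$. This is a Gibbs weight for the social cost. By (1), waking more often changes it only by a bounded factor, so fast agents receive no extra weight. The proof must also control missed moves, false alarms, and groups of agents that settle at different times. Up to a constant and a shift, $h$ is the variance schedule $(\gamma^k)^2$ of [1], now used as a probability and evaluated at the age.

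**Conventions.** Fix a large horizon $k$, and put $\lambda=\log k$ and $\Lambda=\lceil\lambda^3\rceil$. Let the integer $A\ge B$ bound the initial ages. The letter $C$ denotes constants that may depend on the game, the alarm and $A,B,\theta,\rho$, but not on $k$ or the history. All estimates are for sufficiently large $k$.

A *script* starting at a stopping time $t$ prescribes which agents revise at which wake-ups, with all revisions fresh. Let $\mathbb Q$ be the law of the process forced to follow the script from its state at $t$. Costs, graphs and alarms evolve as usual under $\mathbb Q$.

The *weight* $W$ of a script is a product over its wake-ups. The factor is $\rho c_ih(a_i)$ if a revision is prescribed and $1-c_ih(a_i)$ otherwise. For an event $E$ determined by the decisions, costs and alarms during the script, multiplying the coin probabilities gives
$$
\mathbb P(\text{the script is followed and }E\text{ occurs}\mid\mathcal F^t)=\mathbb E_{\mathbb Q}[W\mathbf 1_E]. \tag{4}
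$$

We mainly use two scripts.

- The *idle script* has no revisions. The weight of its first $l$ rounds is $W_l$.
- The *$S$-script* lasts $3\Lambda$ rounds. Each agent of $S$ revises at its first wake-up at or after round $t+\Lambda$, and there are no other revisions.

**Lemma 1.** Start from any state in which all ages are at most $3k$.

(i) Under the idle script, let $J_i$ be the number of alarms of agent $i$. Let $Y_i$ be the number of rounds up to and including its last alarm, with $Y_i=0$ if there is none. Then $\mathbb E_{\mathbb Q}J_i\le2$ and $\mathbb E_{\mathbb Q}Y_i\le C\Lambda$.

(ii) For nonempty $S\subsetneq\mathcal N$, some agent outside $S$ has an alarm during the $S$-script with $\mathbb Q$-probability at least $1/C$.

*Proof.* With alarm (a), the idle script produces no alarms. Connectivity in expectation gives a link leaving $S$ that is present with positive probability, which proves (ii).

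For the other two alarms, put $z_i=g_i$ in case (b). The function
$$
x\mapsto\int\max_{i\notin S}|z_i(y_S,x_{-S})-z_i(x)|\,\mu_S(dy_S)
$$
is continuous and positive on the compact set $X$, and its integrand is bounded. So there is $\Delta>0$ such that, from every $x$, the fresh draw $y_S$ changes some $z_i$ with $i\notin S$ by at least $\Delta$, with probability at least $\Delta$. This proves (ii) for alarm (c). Under the idle script, alarm (c) can sound only at the first wake-up, which gives (i).

Consider alarm (b). Call a block observed at a constant profile *accurate* if its average is within $\delta_m$ of its mean. By Hoeffding's inequality, it is inaccurate with probability at most $2e^{-2b_m\delta_m^2}=2(m+1)^{-6}$.

Under the idle script, the block in progress and the next one end within $C\lambda^2\le\Lambda$ rounds. Every other comparison involves two blocks observed at the constant profile. Such a comparison at the end of block $m$ sounds the alarm with probability at most $4m^{-6}$, and the first $m$ blocks last at most $Cm^2$ rounds. Therefore the run of blocks in progress contributes at most $\Lambda+C$ to $\mathbb E_{\mathbb Q}Y_i$. Each later run ends in an alarm with probability at most $\sum_{m\ge2}4m^{-6}<1/2$. The expectation of its length times the indicator of that event is at most $C$. Summing a geometric series proves (i).

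For (ii), condition on a draw $y_S$ that changes $g_i$, $i\notin S$, by at least $\Delta$. Lay out the blocks of agent $i$ as they would fall if it had no alarm. Let $m$ be the last block ending before round $t+\Lambda$, and $m'$ the first block beginning at or after round $t+\Lambda+B$. Blocks last at most $C\lambda^2$ rounds, so both lie inside the script, $m\ge\lambda/C$, and $m'-m\le B+2$.

With probability at least $1/2$ both blocks are accurate, and then $|\bar c_{m'}-\bar c_m|\ge\Delta-o(1)$. Without an alarm this difference would be at most $2(B+2)\sup_{j\ge m}\delta_j=o(1)$. So an alarm sounds. ∎

## IV. Main Results

We first estimate how long a profile is held and how often all agents start afresh. We then prove convergence, and finally determine when communication can be dispensed with.

### A. Holding times and restarts

Call $t$ an *epoch* if $t=0$ or some agent revised in round $t-1$. List the epochs as $0=\sigma_0<\sigma_1<\cdots$ and put $L_m=\sigma_{m+1}-\sigma_m$. Let $N_k$ be the number of epochs in $[0,k]$.

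At every epoch some agent has age at most $A$. A *restart* is an epoch at which all ages are at most $A$. In particular, time $0$ is a restart.

**Lemma 2.** (i) For the idle script from a profile $x$ with ages at most $3k$,
$$
\mathbb E_{\mathbb Q}[-\log W_l]\le G(x)H(l)+C\log\lambda,\qquad \mathbb E_{\mathbb Q}W_l\ge\lambda^{-C}e^{-G(x)H(l)}. \tag{5}
$$

(ii) If all ages at $\sigma_m$ are at most $T$, where $T$ is $\mathcal F^{\sigma_m}$-measurable, then
$$
\mathbb P(L_m>l\mid\mathcal F^{\sigma_m})\le C\exp\Big(-\theta H(l)-\big(G(x^{\sigma_m})-\theta\big)\big(H(T+l)-H(T)\big)\Big). \tag{6}
$$
In particular, all epochs are finite almost surely.

*Proof.* (i) We have $-\log(1-c_ih(a_i))\le c_ih(a_i)+h(a_i)^2$. The age is determined before the cost is drawn, so $c_i$ may be replaced by $g_i(x)$ in expectation.

The alarms cut the wake-ups of agent $i$ into at most $J_i+1$ pieces, on each of which the ages are consecutive integers. A piece with $v$ wake-ups contributes at most $H(v)$ to $\sum h(a_i)$ and at most $1$ to $\sum h(a_i)^2$. For the last piece use $H(v)\le H(l)$. The other pieces have at most $Y_i$ wake-ups in total, and $H(v)\le\log\Lambda+v/\Lambda$. Lemma 1(i) now gives the first bound, and Jensen's inequality gives the second.

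(ii) Let agent $j$ have age at most $A$ at $\sigma_m$. After $v$ further wake-ups, agent $j$ has age at most $A+v$, and any other agent has age at most $T+v$. Let $h_i$ be the value of $h$ at this bound, and put $h_i=0$ for sleeping agents. Given that nobody has revised since $\sigma_m$, nobody revises in round $\sigma_m+r$ with probability at most
$$
\mathbb E\prod_i(1-c_ih_i)\le\exp\Big(-\sum_ig_i(x^{\sigma_m})h_i+n^2h(\lfloor r/B\rfloor)^2\Big).
$$
Multiply over $r<l$. The squared terms have a bounded sum. By (1), the $h_j$ add up to at least $H(l)-C$, and for $i\ne j$ the $h_i$ add up to at least $H(T+l)-H(T)-B$. Since $g_j\ge\theta$ and $H(l)\ge H(T+l)-H(T)$, we obtain (6). ∎

The next lemma shows that one move spreads to all agents with probability at least $\lambda^{-C}$. This loss is negligible on the scale $e^{H(k)}$.

**Lemma 3.** For every Borel set $U\subset X$,
$$
\mathbb EN_k\int_Xe^{-H(k)G}d\mu\le\lambda^C,\qquad
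\mathbb P(x^k\in U)\ge\lambda^{-C}\,\mathbb EN_{\lfloor k/2\rfloor}\int_Ue^{-H(k)G}d\mu. \tag{7}
$$
In particular $\mathbb EN_k=k^{o(1)}$. Moreover, there is an integer $M\le\lambda^C$ with the following property. With probability at least $1-2/k$, every epoch $\sigma_m\le k$ has a restart $\sigma_r$ with $0\le m-r<M$.

*Proof.* Let $\sigma=\sigma_m\le k$. We first find a time $\tau\in(\sigma,\sigma+3n\Lambda]$, determined by $\sigma$, such that
$$
\mathbb P(\tau\text{ is a restart},\ x^\tau\in U\mid\mathcal F^\sigma)\ge\lambda^{-C}\mu(U). \tag{8}
$$

Let $S_j$ be the set of agents whose age at time $\sigma+3j\Lambda$ is at most $A+3j\Lambda$. Then $S_0\neq\emptyset$ and $S_j\subset S_{j+1}$. Suppose $j<n-1$ and $S_j\ne\mathcal N$, and consider the $S_j$-script from time $\sigma+3j\Lambda$.

This script has two idle stretches separated by $B$ rounds. Each factor of $W$ in those $B$ rounds is at least $\rho\theta h(A+3n\Lambda)\ge\lambda^{-C}$. Applying (5) to the idle stretches gives $\mathbb E_{\mathbb Q}[-\log W]\le C\log\lambda$. By Lemma 1(ii) and Markov's inequality, with $\mathbb Q$-probability at least $1/C$ an outsider has an alarm and $W\ge\lambda^{-C}$. By (4), $S_{j+1}\ne S_j$ with conditional probability at least $\lambda^{-C}$.

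Consequently $S_{n-1}=\mathcal N$ with probability at least $\lambda^{-C}$. From time $\sigma+3(n-1)\Lambda$, use the script in which every agent revises at its first wake-up only. End it at the time $\tau$ just after the last of these revisions. Its weight is always at least $\lambda^{-C}$. Under it, $x^\tau$ has law $\mu$ and all ages at $\tau$ are at most $B$. This proves (8).

Let $E_m(U)$ be the event that $\sigma_m\le k$, the event in (8) occurs, and nobody revises in the $k$ rounds starting at $\tau$. By (4), (5) and (8), on $\{\sigma_m\le k\}$,
$$
\mathbb P(E_m(U)\mid\mathcal F^{\sigma_m})\ge\lambda^{-C}\int_Ue^{-H(k)G}d\mu .
$$
If $E_m(U)$ occurs, there is no epoch in $(\sigma_m+3n\Lambda,k]$. So at most $3n\Lambda+1$ of these events occur together. Summing over $m$ with $U=X$ gives the first bound in (7). If also $\sigma_m\le k/2$, then $E_m(U)$ implies $x^k\in U$, and summing gives the second. Since $G\le n$, (2) yields $\mathbb EN_k=k^{o(1)}$.

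By (8), after any epoch in $[0,k]$, one of the next $3n\Lambda$ epochs is a restart with conditional probability at least $p=\lambda^{-C}$. Take $M=3n\Lambda\lceil2\lambda/p\rceil$. For each $r$, the probability that $\sigma_{r+M}\le k$ and none of $\sigma_{r+1},\dots,\sigma_{r+M}$ is a restart is at most $k^{-2}$. A union bound over $0\le r\le k$ finishes the proof. ∎

To control the last iterate, we show that the current profile is usually old.

**Lemma 4.** For every integer $w\in[k^{3/4},k]$,
$$
\mathbb P(\text{some epoch lies in }[k-w,k])\le C\sqrt{w/k}.
$$

*Proof.* Put $V(R)=\sqrt{w/(R+w)}$ for $R\ge0$ and $V(R)=0$ for $R<0$. Let $\sigma_m\le k$ and $R=k-\sigma_m$. Consider the idle script from $\sigma_m$, and put $p_l=W_{l-1}-W_l$. By (4),
$$
\mathbb E[V(R-L_m)\mid\mathcal F^{\sigma_m}]-V(R)=\mathbb E_{\mathbb Q}\Big[\sum_{l=1}^Rp_l\big(V(R-l)-V(R)\big)-W_RV(R)\Big]. \tag{9}
$$
The bracket is at most $1$. Let $l_0=\lceil k^{1/4}\rceil$. By Lemma 1(i), the event $\max_iY_i>l_0$ contributes at most $C\Lambda/l_0$. The terms with $l\le2l_0$ contribute at most $l_0/w$, because $V$ is $1/(2w)$-Lipschitz on $[0,\infty)$.

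Now suppose $\max_iY_i\le l_0$ and $2l_0<l\le R$. In the $l$-th round all ages are at least $l/(4B)$. Hence
$$
W_l\ge(1-\kappa/l)W_{l-1},\qquad \kappa=C/\log\lambda\le1/8.
$$
It follows that $p_l\le\kappa W_{l-1}/l$ and $W_{l-1}\le2(R/l)^{1/4}W_R$. With $u_l=l/(R+1)$ we also have
$$
V(R-l)-V(R)\le V(R)\big((1-u_l)^{-1/2}-1\big)\le V(R)\,u_l(1-u_l)^{-1/2}.
$$
So these terms add up to at most
$$
2\kappa W_RV(R)\,\frac1{R+1}\sum_{l=1}^Ru_l^{-1/4}(1-u_l)^{-1/2}\le C\kappa W_RV(R)\le W_RV(R).
$$
They are cancelled by the last term in the bracket, and (9) is at most $k^{-1/5}$.

Apply optional stopping to $V(k-\sigma_m)$ at the first epoch that is at least $k-w$. Its index is at most $k$. If this epoch is at most $k$, then $V\ge1/\sqrt2$ there. So the probability in question is at most $\sqrt2\,(V(k)+k^{-1/5}\mathbb EN_k)$. This is at most $C\sqrt{w/k}$, by Lemma 3 and $\sqrt{w/k}\ge k^{-1/8}$. ∎

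### B. Weak convergence

**Theorem 1.** Under Assumptions 1–4, Algorithm 1 has the following properties from every initial state.

**(a)** For each fixed $\epsilon\in(0,\theta]$,
$$
\mathbb P\big(G(x^k)\ge G^*+\epsilon\big)\le e^{-(\epsilon-o(1))H(k)}.
$$
Hence $\operatorname{dist}(x^k,X^*)\to0$ in probability. Moreover, $\frac1k\sum_{t<k}G(x^t)\to G^*$ almost surely.

**(b)** For all large $k$ and all Borel sets $U$,
$$
\mathbb P(x^k\in U)\ge(\log k)^{-C}\int_Ue^{-H(k)(G-G^*)}d\mu .
$$
In the Euclidean case, the exponent in (a) is therefore exact whenever $G^*+\epsilon<\max G$.

**(c)** In the Euclidean case with $G$ Lipschitz, $\mathbb EG(x^k)-G^*=O\big((\log\log k)^2/\log k\big)$.

**(d)** The expected number of revisions in the first $k$ rounds, and hence of pings, is at most $k^{o(1)}$.

*Proof.* The main step is to show that, for $0\le\epsilon\le\theta$ and integers $w\in[k^{3/4},k]$,
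$$
\mathbb P\big(G(x^k)\ge G^*+\epsilon\big)\le C\sqrt{w/k}+\lambda^C\,\mathbb EN_k\;e^{-(G^*+\epsilon)H(w)}. \tag{10}
$$
Agents that miss a move stay old, which helps a bad profile to last. We bound this advantage by $\Psi(T)=e^{G^*H(T)}$, where $T$ bounds the ages, and then show that $\Psi$ hardly grows in expectation.

*Step 1: a long stay at a bad profile.* Suppose the ages at $\sigma_m$ are at most $T$ and $G(x^{\sigma_m})\ge G^*+\epsilon$. Put $\phi=G^*+\epsilon-\theta$, which lies in $[0,G^*]$. Then
$$
\big(G(x^{\sigma_m})-\theta\big)\big(H(T+w)-H(T)\big)\ge\phi\big(H(w)-H(T)\big).
$$
So (6) gives
$$
\mathbb P(L_m>w\mid\mathcal F^{\sigma_m})\le C\,\Psi(T)\,e^{-(G^*+\epsilon)H(w)}. \tag{11}
$$

*Step 2: growth of $\Psi$.* Take $M$ from Lemma 3. Let $\ell$ be the least integer with $\theta H(\ell)\ge\log(M\lambda^2)$, and put $D=\ell^2$. By (1) and (2),
$$
\ell+1\ge M\lambda^2,\qquad D\ge A,\qquad H(D)\le3H(\ell)\le C\log\lambda .
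$$
In particular $\Psi(D)\le\lambda^C$.

Suppose the ages at $\sigma_m$ are at most $T$, where $T\ge D$. We have $\Psi(T+l+1)-\Psi(T+l)\le Ch(T+l)\Psi(T+l)$. Summation by parts and (6) give
$$
\mathbb E\big[\Psi(T+\min(L_m,k))\mid\mathcal F^{\sigma_m}\big]\le\Psi(T)\Big(1+C\sum_{l<k}h(T+l)\,e^{-\theta d_l}\Big),
$$
where
$$
d_l=H(l)+H(T)-H(T+l)=\sum_{a<l}\big(h(a)-h(T+a)\big).
$$
The sequence $d_l$ is nonnegative and nondecreasing, and $d_\ell\ge H(\ell)-\ell h(D)\ge H(\ell)-1$. The terms with $l<\ell$ therefore sum to at most $\ell h(D)\le1/\ell$. The others sum to at most $CH(k)/(M\lambda^2)$. For large $k$ we obtain
$$
\mathbb E\big[\Psi(T+\min(L_m,k))\mid\mathcal F^{\sigma_m}\big]\le(1+1/M)\,\Psi(T). \tag{12}
$$

*Step 3: summation over restarts.* Let $\sigma_r\le k$ be a restart. The ages at $\sigma_{r+j}$ are at most $T_j=D+\sigma_{r+j}-\sigma_r$. Iterating (12) gives, for $j<M$,
$$
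\mathbb E\big[\Psi(T_j)\mathbf 1\{\sigma_{r+j}\le k\}\mid\mathcal F^{\sigma_r}\big]\le e\,\Psi(D)\le\lambda^C. \tag{13}
$$

Suppose $G(x^k)\ge G^*+\epsilon$, and discard the exceptional events of Lemmas 3 and 4. Then the last epoch in $[0,k]$ is $\sigma_{r+j}$ for some restart $\sigma_r$ and some $j<M$. Its profile is $x^k$, and $L_{r+j}>w$. Take a union bound over $r$ and $j$ using (11) and (13). There are at most $N_k$ restarts in $[0,k]$ and $M\le\lambda^C$, so (10) follows.

*Step 4: the conclusions.* Put $Z_k=\int e^{-H(k)(G-G^*)}d\mu$. By (7) and (10),
$$
\mathbb P\big(G(x^k)\ge G^*+\epsilon\big)\le C\sqrt{w/k}+\lambda^CZ_k^{-1}e^{(n+1)(H(k)-H(w))}e^{-\epsilon H(k)}. \tag{14}
$$

(a) Continuity of $G$ and full support of $\mu$ give $Z_k=e^{-o(H(k))}$. Also $\lambda^C=e^{o(H(k))}$. Take $w=\lceil k^{1-\eta}\rceil$ with $0<\eta<1/4$. Then $H(k)-H(w)\sim\eta H(k)$, while $\sqrt{w/k}$ decays faster than every power of $e^{-H(k)}$. Letting $\eta\to0$ proves the bound. Convergence in probability follows by compactness.

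Let $f_j$ be the fraction of rounds $t\in[2^j,2^{j+1})$ with $G(x^t)\ge G^*+\epsilon$. The bound just proved gives $\mathbb Ef_j\le e^{-\epsilon H(2^j)/2}$ for large $j$. This is summable by (2), so $f_j\to0$ almost surely. Since $G$ is bounded and $\epsilon$ is arbitrary, the time averages converge to $G^*$.

(b) Apply (10) with $\epsilon=0$ and $w=\lceil k/\lambda^2\rceil$. The left side equals $1$, so (2) gives $\mathbb EN_k\ge\lambda^{-C}e^{G^*H(k)}$. Use this at the horizon $\lfloor k/2\rfloor$ and insert it in the second bound of (7).

In the Euclidean case $X$ is connected. If $G^*+\epsilon<\max G$, the open set $\{G^*+\epsilon<G<G^*+\epsilon+\eta\}$ is therefore nonempty for every $\eta>0$. Taking it as $U$ shows that the exponent is exact.

(c) The points of $X$ within distance $1/H(k)$ of a minimizer have measure at least $H(k)^{-\dim X}/C$. Hence $Z_k\ge\lambda^{-C}$. With $w=\lceil k/\lambda^2\rceil$, the right side of (14) is at most $C/\lambda+\lambda^{C}e^{-\epsilon H(k)}$. Choose $\epsilon=(C+1)\log\lambda/H(k)$. Then $\mathbb EG(x^k)-G^*\le\epsilon+O(1/\lambda)$, which is the claim.

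(d) There are at most $nN_k$ revisions, and Lemma 3 applies. ∎

Thus neither the limiting set nor the error exponent depends on how the non-fresh decisions are chosen, or on the relative speeds of the agents.

**Remark 2.** The factor $\log\log$ in $h$ cannot be replaced by a constant. Let $h(a)=\kappa/(a+16)$ with $0<\kappa\le1$. Take $n>1/(\kappa\theta)$ synchronous agents with zero initial ages, pings on the complete graph, and a nonconstant $G$.

All ages vanish at every epoch, so the proof of (6) gives $\mathbb P(L_m>l\mid\mathcal F^{\sigma_m})\le C(1+l)^{-\kappa n\theta}$. The holding times have bounded conditional means, and hence $\mathbb EN_k\ge k/C$. After each epoch, with probability at least $1/C$, all agents revise at once into a fixed nonempty set $\{G>G^*+\epsilon\}$. A positive expected fraction of rounds is spent there, so convergence fails.

### C. When communication is unnecessary

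Consider the Euclidean case with exact observations $c_i^k=g_i(x^k)$. The *influence graph* of a game has an edge $j\to i$, for $j\ne i$, if $g_i$ depends on $x_j$. For a directed graph $\Gamma$, let $\mathcal A(\Gamma)$ be the class of games with influence graph $\Gamma$ whose costs are real analytic near $X$ and take values in $[\theta,1]$ on $X$.

Call an algorithm *communication-free* if each agent's decisions depend only on its own cost function, its own past decisions and costs, the round number, $\Gamma$, and a shared random seed.

**Theorem 2.** Under Assumption 1, the following are equivalent.

(i) Every edge of $\Gamma$ lies on a directed cycle.

(ii) In every game of $\mathcal A(\Gamma)$, Algorithm 1 with the alarm "my cost has changed" gives $G(x^k)\to G^*$ in probability, whenever Assumption 3 holds, $x^0$ has a density, and the revised decisions have a conditional density given the past and the set of revising agents.

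(iii) Some communication-free algorithm gives $G(x^k)\to G^*$ in probability in every game of $\mathcal A(\Gamma)$.

*Proof.* (i)⇒(ii). No edge joins two different strongly connected components, so the game splits into separate games. We may therefore assume that $\Gamma$ is strongly connected.

For nonempty $S\subsetneq\mathcal N$, choose an edge $j\to i$ with $j\in S$ and $i\notin S$. The analytic function $(x,y_S)\mapsto g_i(y_S,x_{-S})-g_i(x)$ is not identically zero, so its zero set is null. By Fubini's theorem, for $x$ outside a null set, almost every $y_S$ changes $g_i$.

By induction each $x^k$ has a density, so this null set is almost surely never visited. Lemma 1(ii) thus holds at every visited state, and Lemma 1(i) holds at all states as before. Interdependence entered the proof of Theorem 1 only through Lemma 1(ii) at visited states, so that proof applies.

(ii)⇒(iii). Use uniform initial decisions and uniform revisions.

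(iii)⇒(i). Suppose that the edge $j\to i$ lies on no cycle. Let $S$ consist of $j$ and all agents with a directed path to $j$. Then $i\notin S$ and no edge enters $S$. So under a communication-free algorithm, the law of the play of $S$ does not depend on $g_i$.

For each agent $p$, choose an affine function $u_p$ that maps $X_p$ onto $[-1,1]$. Define two games by
$$
g_q^\pm(x)=\frac{1+\theta}2+\eta\sum_{p\to q}\omega_{pq}^\pm\,u_p(x_p),
$$
where $\omega_{ji}^\pm=\pm n$ and all other weights equal $1$. For small $\eta>0$ both games belong to $\mathcal A(\Gamma)$, and they differ only in $g_i$.

The coefficient of $u_j$ is positive in $G^+$ and negative in $G^-$. So success requires $u_j(x_j^k)\to-1$ in probability in the first game and $u_j(x_j^k)\to1$ in the second. This is impossible, because $x_j^k$ has the same law in both. ∎

## V. Examples

Restrict Example 1 to $[0,3]^2$ and rescale the costs to $[\theta,1]$. The game is interdependent. By Theorem 1, play converges in probability to the social optimum $(1/3,4/3)$, even if every revision is the selfish step (3).

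In the electric vehicle model of [1], resident $i$ has cost $f_i(x_i)+\omega_i(x_i-\bar x)^2$, with $f_i$ smooth and non-convex and $\omega_i>0$. Take $X_i=[0,24]$. For $i\notin S$, this cost is a nonconstant quadratic in $\sum_{j\in S}x_j$, so the game is interdependent. After rescaling, Theorem 1 applies with alarm (b) and uniform revisions. The residents converge in probability to the set of globally optimal schedules while seeing only bounded noisy samples of their own costs. They need no network and no estimate of $\bar x$.

Both statements are consequences of the theorem. No numerical experiment is reported.

## VI. Conclusion

Private randomness can serve as the cooperative factor sought in [1], once it governs how long agents wait. On compact decision sets with bounded cost observations, one time-invariant rule leads asynchronous agents with arbitrary exploring updates to the global social optimum. It needs only that moves can be noticed, through empty messages, an exact signal, or interdependent costs.

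The guarantees are asymptotic. The rate is logarithmic, and the constants depend on the game and on $n$, so we claim no efficiency for large populations. We also assume that every agent follows the timing rule. The effect of a deviating agent on welfare-maximizing learning is studied in [17].
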